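# Gradient-Variation Regret with Exact Feasibility from One Mirror Step per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online convex optimization over a simple set intersected with $K$ smooth functional constraints that satisfy Slater's condition. Qiu, Wei and Kolar showed that two mirror steps per round give regret of the order of the square root of the gradient variation, with an $O(1)$ bound on the *signed* sum of constraint values. Their method must know the variation in advance, and its guarantee allows a constant fraction of the decisions to be far from feasible. Under the same assumptions, we obtain the same order of regret while *every decision after the first $O(1)$ rounds is exactly feasible*. If a strictly feasible point is given, no constraint is ever violated. The algorithm knows neither the variation nor the horizon. Its bounds hold in general normed spaces, are polynomial in $K$, and contain no explicit dimension factor and no $\log T$. It takes at most $t$ mirror steps in its first $t$ rounds, and in Euclidean space a variant takes at most one in each round. The main tool is a cutting-plane model of the dual problem that is carried from one proximal step to the next.

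## 1 Introduction

In online convex optimization (OCO), a learner picks $x_t$ in round $t$ and then sees a convex loss $f^t$. Its performance against a feasible set $\mathcal X$ is measured by
$$\mathrm{Regret}(T)=\sum_{t=1}^T f^t(x_t)-\min_{x\in\mathcal X}\sum_{t=1}^T f^t(x).$$
For smooth losses, the worst-case rate $\sqrt T$ can be refined to $O(\sqrt{V(T)}+1)$ (Chiang et al., 2012; Yang et al., 2014), where
$$V(T)=\sum_{t=2}^T\max_{x\in\mathcal X}\|\nabla f^t(x)-\nabla f^{t-1}(x)\|_*^2$$
is the *gradient variation*. These methods project onto $\mathcal X$, which is expensive when
$$\mathcal X=\{x\in\mathcal X_0:\ g_k(x)\le0,\ k=1,\dots,K\}$$
and only $\mathcal X_0$ is simple.

Qiu, Wei and Kolar (2023) avoid the projection. With two mirror steps on $\mathcal X_0$ per round, they obtain regret $O(\sqrt{V_*(T)}+1)$ and $\sum_t g_k(x_t)\le O(1)$. Here $V_*(T)\ge V(T)$ is the variation over all of $\mathcal X_0$, and it is an input to their algorithm. A signed sum lets slack in some rounds cancel violations in others. We therefore study the *hard* violation
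$$\mathrm{Violation}(T)=\sum_{t=1}^T g^+(x_t),\qquad g^+(x)=\max\{0,g_1(x),\dots,g_K(x)\},$$
and the number of infeasible rounds. Table 1 lists the closest results.

| Paper | Regret | Constraint guarantee | Work per round | Space |
|---|---|---|---|---|
| Yang et al. (2014) | $\sqrt{V(T)}$ | feasible | projections onto $\mathcal X$ | general |
| Yu and Neely (2020) | $\sqrt T$ | signed, $O(1)$ | convex program | Euclidean |
| Guo et al. (2022) | $\sqrt T$ | hard, $O(1)$ | convex program | Euclidean |
| Qiu et al. (2023) | $\sqrt{V_*(T)}$, variation known | signed, $O(1)$ | two mirror steps | general |
| Hutchinson and Alizadeh (2025) | $\sqrt T$ | feasible after $O(\log T)$ rounds | gradient and Polyak steps | Euclidean |
| Zhang (2026) | $(\sum_t\lVert\nabla f^t(x_t)\rVert^2)^{1/2}$ | feasible, given a Slater point | gradient and Polyak steps | Euclidean |
| **This work** | $\sqrt{V(T)}$ | feasible after $O(1)$ rounds | one mirror step (†) | general |

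*Table 1: Comparison with earlier work. Additive constants are omitted. The rows without a variation bound do not need smoothness, and Guo et al. do not need Slater's condition. (†) In each round for smooth mirror maps, and on average over every prefix of rounds for arbitrary ones.*

The comparison raises a question:

> *Can a constant number of simple mirror steps per round give gradient-variation regret with exactly feasible decisions?*

We show that it can. A virtual queue controls only a signed sum, so a different dual update is needed. One could solve each projection by cutting planes in the dual (Xu, 2020; Usmanova et al., 2021). The cost is then polylogarithmic in the accuracy, and the accuracy must improve with $T$. This puts logarithms of $T$ into the work per round or, after batching, into the regret. We instead reuse the cuts of the previous proximal problem and let the accuracy follow the progress of the iterates.

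**Contributions.**

- We prove $O(\sqrt{V(T)}+1)$ regret for all $T$ at once, with $O(1)$ infeasible rounds in total. The Slater margin affects only the additive term. The variation need not be known, which settles a question left open by Qiu et al.
- We show that a sequence of constrained proximal problems can be tracked with $\mathrm{poly}(K)$ mirror steps per problem, however long the sequence is.
- On the probability simplex, we remove the factors $\log^2T$ and $\log T$ from the regret and violation bounds of Qiu et al.

### 1.1 Related Work

Gradient-variation bounds are due to Chiang et al. (2012) and are an instance of optimistic learning (Rakhlin and Sridharan, 2013). Our outer loop uses familiar devices from this literature: negative stability terms, doubling, and the treatment of delay as optimism (Flaspohler et al., 2021).

Mahdavi et al. (2012) introduced OCO with fixed long-term constraints, and Yuan and Lamperski (2018) studied hard violation. Besides the works in Table 1, exact feasibility with $\sqrt T$-type regret is known from membership or separation oracles (Mhammedi, 2022; Garber and Kretzu, 2022). Pulling a point towards a strictly feasible one, as we do, is standard there. For time-varying constraints, which we do not treat, see Sinha and Vaze (2024), Lekeufack and Jordan (2024), and Yu et al. (2026).

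Dual cutting planes for a single problem with few constraints are studied by Xu (2020), Usmanova et al. (2021), and Fomin and Gasnikov (2026). We use the enclosing-simplex update of Yamnitsky and Levin (1982) within a level scheme in the spirit of Lemaréchal et al. (1995). The worst-case variant also borrows shallow-cut rounding (Grötschel et al., 1988) and the idea of a redundant counter (Clancy and Knuth, 1977). The new ingredients are the transport of cuts between problems and the accounting of the resulting errors.

## 2 Problem Setup

Let $\mathcal X_0\subset\mathbb R^d$ be convex and compact. Fix a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, and write $g=(g_1,\dots,g_K)$. The letter $C$ denotes absolute constants whose values may change.

**Assumption 2.1.** There are known positive constants $F,L_f,G,H,L_g$ such that, on $\mathcal X_0$:

- (a) each $f^t$ is convex, $\|\nabla f^t\|_*\le F$, and $\nabla f^t$ is $L_f$-Lipschitz;
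- (b) each $g_k$ is convex and $H$-Lipschitz, $|g_k|\le G$, and $\nabla g_k$ is $L_g$-Lipschitz.

**Assumption 2.2 (Slater's condition).** Some $x\in\mathcal X_0$ has $\max_k g_k(x)\le-\varsigma<0$. Neither the point nor $\varsigma$ has to be known.

Let $\omega$ be a distance generating function, scaled to be 1-strongly convex. Its Bregman divergence satisfies
$$D(x,c)=\omega(x)-\omega(c)-\langle\nabla\omega(c),x-c\rangle\ge\tfrac12\|x-c\|^2 .$$
A *mirror step* returns the minimizer $z$ and the minimum over $\mathcal X_0$ of a function $\psi=\omega+\text{affine}$. As usual, $\nabla\omega$ is defined at such minimizers, and
$$\psi(x)\ge\psi(z)+D(x,z)\qquad(x\in\mathcal X_0).\tag{1}$$
A *constraint query* returns the values and gradients of $g_1,\dots,g_K$ at one point of $\mathcal X_0$.

**Assumption 2.3.** We know $x_\circ\in\mathcal X_0$ and $R\ge1$ with $D(x,x_\circ)\le R^2$ for all $x\in\mathcal X_0$.

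All three assumptions follow from those of Qiu et al. The last one also covers the entropy on the simplex. We translate coordinates so that $x_\circ=0$, which gives $\|x\|\le\sqrt2R$ on $\mathcal X_0$. Let $\Omega\in(0,3R]$ be a bound on the diameter of $\mathcal X_0$.

## 3 Algorithm

The outer loop holds each decision for a block of $B\ge2$ rounds. It obtains its decisions from a subroutine that we call a *tracker*. Let $b_n$ be the average of the gradients $\nabla f^t(x_t)$ in block $n\ge1$, and let $b_n=0$ for $n\le0$. Put
$$\ell_n=4b_{n-2}-3b_{n-3},\qquad W_n=\sum_{i\le n}\|b_i-b_{i-1}\|_*^2 .$$

> **Algorithm 1 (outer loop).**
>
> 1. Play $x_\circ$ while running the warm-up of Lemma 5.5. It returns $\breve x$ with margin $s=-\max_kg_k(\breve x)>0$. Set
> $$\Lambda=(F\Omega+L_f\Omega^2)/s,\qquad \alpha_0=14F+L_f+\Lambda(2L_g+4G).$$
> 2. Divide the remaining rounds into blocks $0,1,2,\dots$ of length $B$. Play $\bar x_0=\breve x$ in block 0.
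> 3. For $n\ge1$, do the following during block $n-1$, and play $\bar x_n$ throughout block $n$.
>    - Let $\alpha_n$ be the least of $\alpha_0,2\alpha_0,4\alpha_0,\dots$ with $\alpha_nR\ge\sqrt{W_{n-2}}$. If $n=1$ or $\alpha_n\ne\alpha_{n-1}$, start a new tracker with parameter $\mu=\Lambda/\alpha_n$.
>    - Give $\ell_n/\alpha_n$ to the tracker and receive $y_n\in\mathcal X_0$.
>    - Set $\vartheta_n=g^+(y_n)/(g^+(y_n)+s)$ and $\bar x_n=(1-\vartheta_n)y_n+\vartheta_n\breve x$.

We number the stages of each tracker from 1 and call its inputs $p_1,p_2,\dots$. The choice of $\alpha_0$ gives $\|p_n\|_*\le\frac12$, $\mu L_g\le\frac12$ and $\mu G\le\frac14$. Multipliers range over $\mathcal S=\{\lambda\in\mathbb R^K:\lambda\ge0,\ \|\lambda\|_1\le\mu\}$. Thus $\max_{\lambda\in\mathcal S}\langle\lambda,g(x)\rangle=\mu g^+(x)$, and
$$|\langle p_n,x\rangle+\langle\lambda,g(x)\rangle|\le R^2\qquad(x\in\mathcal X_0,\ \lambda\in\mathcal S).\tag{2}$$

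**Cuts and bundles.** Let $\mathcal L(x,\lambda)$ be convex in $x$ and affine in $\lambda$. A *cut* is a pair $(z,a)$, with $z\in\mathcal X_0$ and $a:\mathbb R^K\to\mathbb R$ affine, such that $a\ge\mathcal L(z,\cdot)$ on $\mathcal S$. Convex combinations of cuts are cuts. A tracker stores three objects:

- an *incumbent*, which is a cut $(y,u)$ whose function is a constant $u$;
- a *tolerance* $\epsilon>0$, which defines the *level* $w=u-2\epsilon$;
- a *bundle* of cuts $(z_i,a_i)_{i=0}^K$ for which $\Sigma=\{\lambda\in\mathbb R^K:\min_i a_i(\lambda)\ge w\}$ is a $K$-dimensional simplex.

Let $v_i$ be the vertex of $\Sigma$ opposite the facet $a_i=w$, and let $h_i=a_i(v_i)-w$. The *depth* of the bundle is $\Delta=(\sum_i1/h_i)^{-1}$. Its *aggregate* is $\sum_i\pi_iz_i$, where $\pi_i=\Delta/h_i$. We always maintain $\Delta\ge\epsilon$. The *size* of a set $\mathcal T\subset\mathbb R^K$ is $(\operatorname{vol}\mathcal T/\operatorname{vol}\mathcal S)^{1/K}$. The *probes* are the points
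$$\lambda^j=\frac{\sum_iv_i+\kappa v_j}{K+1+\kappa},\qquad\kappa=\frac1{2K},\quad j=0,\dots,K.$$

Let $\gamma_0,\dots,\gamma_K$ be the barycentric coordinates of $\mathcal S$. The *default bundle* is $(y,u+\epsilon\gamma_i)_{i=0}^K$. Its simplex $\{\min_i\gamma_i\ge-2\}$ has size $2K+3$, and its depth is $\epsilon(2K+3)/(K+1)$. If a probe $\lambda$ lies outside $\mathcal S$, then some $\gamma_i(\lambda)$ is negative. In that case the *boundary cut* $(y,u+2\epsilon\gamma_i/|\gamma_i(\lambda)|)$ has value $w$ at $\lambda$.

> **Update$(z,a)$**, for a cut with $a(\lambda^j)\le w$ at some probe.
>
> 1. Add a nonnegative constant to $a$ so that $a(\lambda^j)=w$. If now $a\equiv w$, return the point $z$.
> 2. Choose $m$ maximizing $a(v_m)$. Put $h=a(v_m)-w$ and $\tau=1/(16K^2)$. Replace $(z_m,a_m)$ by the convex combination of $(z_m,a_m)$ and $(z,a)$ with weights proportional to $(1-\tau)/h_m$ and $\tau/h$.
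> 3. If the new depth is at least $\epsilon$, keep the new bundle. Otherwise restore the old bundle and return the aggregate of the new one.

We call an update an *improvement* if it returns a point, and a *shrink* otherwise.

**The tracker.** Stage $n$ has a center $c_n$. Let $\hat g_n$ be the linearization of $g$ at $c_n$, and define
$$\begin{aligned}\mathcal L_n(x,\lambda)&=\langle p_n,x\rangle+\langle\lambda,g(x)\rangle+\tfrac12D(x,c_n),\\ \mathcal M_n(x,\lambda)&=\langle p_n,x\rangle+\langle\lambda,\hat g_n(x)\rangle+D(x,c_n).\end{aligned}$$
For $\lambda\in\mathcal S$, convexity and smoothness give $0\le\langle\lambda,g(x)-\hat g_n(x)\rangle\le\frac12D(x,c_n)$. Hence
$$\mathcal L_n(x,\lambda)\le\mathcal M_n(x,\lambda)\le\mathcal L_n(x,\lambda)+\tfrac12D(x,c_n).\tag{3}$$
Cuts in stage $n$ refer to $\mathcal L_n$. One mirror step gives the minimizer $z_n(\lambda)$ and the minimum $\phi_n(\lambda)$ of $\mathcal M_n(\cdot,\lambda)$. By (3), the pair $(z_n(\lambda),\mathcal M_n(z_n(\lambda),\cdot))$ is a cut, which we call the *mirror cut*. For $n\ge2$, put
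$$\delta_n=p_n-p_{n-1},\qquad\sigma_n=\langle\delta_n,c_{n-1}\rangle+2\|\delta_n\|_*^2 .$$

> **Algorithm 2 (tracker).** Start with $c_1=y=0$, $u=\epsilon=R^2$ and the default bundle. In stage $n$:
>
> 1. If $n\ge2$, *transport* the state, using the old values on every right-hand side:
> $$a_i\leftarrow a_i+\tfrac12\big(a_i(\lambda_{n-1})-w\big)+\sigma_n+3\epsilon,\qquad u\leftarrow u+\epsilon+\sigma_n,\qquad\epsilon\leftarrow\frac\epsilon2+\frac{R^2}{n^2}.$$
> If the size of $\Sigma$ now exceeds $2K+3$, switch to the default bundle.
> 2. While $\lambda^0\notin\mathcal S$ or $\phi_n(\lambda^0)<w$, call Update with the boundary cut or the mirror cut, respectively. If it returns $y'$, set $(y,u,\epsilon)\leftarrow(y',u-\epsilon,9\epsilon/8)$.
> 3. Output $y_n=y$. Set $\lambda_n=\lambda^0$ and $c_{n+1}=z_n(\lambda_n)$.

**Remark 3.1.** A stage needs one constraint query, at $c_n$. Each update or transport takes $O(Kd+K^3)$ further arithmetic operations, and the state consists of $O(Kd+K^2)$ numbers. We work in exact real arithmetic.

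## 4 Main Results

In this section, Assumptions 2.1–2.3 hold and Algorithm 1 uses Algorithm 2 as its tracker. Let
$$T_0=3\left\lceil 4(L_g+H)(R^2+\log K)/\varsigma\right\rceil .$$
If a point with margin $\varsigma$ is supplied, we skip the warm-up and take $T_0=0$.

**Theorem 4.1 (Regret).** For every $B\ge2$, every loss sequence and every $T$,
$$\mathrm{Regret}(T)\le CB^{3/2}R\sqrt{V(T)}+CBR^2\Big(F+L_f+\frac{(F\Omega+L_f\Omega^2)(L_g+G)}{\varsigma}\Big)+F\Omega T_0 .$$

**Theorem 4.2 (Constraint Violation).** We have $x_t\in\mathcal X$ for every $t>T_0$. In particular, $\mathrm{Violation}(T)\le GT_0$ for all $T$.

**Theorem 4.3 (Computation).** Each round uses at most one loss gradient and one constraint query. The first $t$ rounds after the warm-up use at most $CK^3\log(2K)\,t/B$ mirror steps and updates. For $B=\lceil CK^3\log(2K)\rceil$, the algorithm takes at most $t$ mirror steps in its first $t$ rounds, for every $t$.

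We note three consequences.

1. The regret is $O(\sqrt{V(T)}+1)$ and the hard violation is $O(1+\varsigma^{-1})$. As in Qiu et al., these expressions hide polynomial factors in $K$ and the problem constants. Both of their main bounds follow, and the violation bound no longer relies on cancellation.
2. Their regret bound multiplies the square root of the variation by $1+\varsigma^{-1}$ and by a polynomial in $G,H,L_g$. None of these quantities appears in our leading term.
3. With $B=2$, the leading term is $CR\sqrt{V(T)}$, as with exact projections. This choice costs $O(K^3\log 2K)$ mirror steps per round on average.

**Remark 4.4.** At one mirror step per round, $B^{3/2}$ is a large polynomial in $K$, so the method is meant for few constraints in high dimension. We do not claim that the exponent is optimal. Unlike Hutchinson and Alizadeh (2025), we also query the constraints at points that are not played.

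## 5 Theoretical Analysis

Write $u_n,\epsilon_n,w_n$ for the values at the end of stage $n$. The analysis starts from an inequality between consecutive Lagrangians.

**Lemma 5.1.** For all $z\in\mathcal X_0$ and $\lambda\in\mathcal S$,
$$D(z,c_{n+1})\le\mathcal L_n(z,\lambda_n)-w_n+\tfrac12D(z,c_n),\tag{4}$$
$$\mathcal L_{n+1}(z,\lambda)\le\mathcal L_n(z,\lambda)+\tfrac12\big(\mathcal L_n(z,\lambda_n)-w_n\big)+\sigma_{n+1}.\tag{5}$$

The proof is in Appendix A.2. By (5), an old cut stays valid once a constant is added to it. Its slope is unchanged, so the shape of the simplex passes to the next problem. No smoothness of $\omega$ is needed.

### 5.1 Proof Sketches

We state the remaining lemmas with the idea behind each. Appendix A contains the full proofs.

**Lemma 5.2.** Algorithm 2 maintains valid cuts and $\Delta\ge\epsilon$. Its first $n$ stages use at most $CK^3\log(2K)\,n$ mirror steps and updates. Stage $n$ alone uses at most $CK^3\log(2Kn)$.

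The ratio of the size of $\Sigma$ to the tolerance is bounded below. Each shrink decreases it, while transports and improvements increase it by constant factors only.

**Lemma 5.3.** For all $N\ge1$ and $x\in\mathcal X$, the outputs of the tracker satisfy
$$\sum_{n=2}^N\Big(\langle p_{n-1},y_n-x\rangle+\frac{\|y_n-y_{n-1}\|^2}{32}\Big)+\mu\sum_{n=1}^Ng^+(y_n)\le CR^2+C\sum_{n=2}^N\|\delta_n\|_*^2 .\tag{6}$$

The tolerances enter the regret through $3\sum_n\epsilon_n$. Since $u+8\epsilon$ is constant within a stage, this sum equals $\sum_n\langle\delta_n,y_n\rangle$ up to bounded and second-order terms. That quantity merely replaces $p_n$ by $p_{n-1}$. Solving inexactly therefore costs one extra stage of delay, which the extrapolation in $\ell_n$ cancels.

**Lemma 5.4.** With any tracker satisfying (6), Algorithm 1 has the following property. If block $N$ ends by round $T$, then for all $x\in\mathcal X$,
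$$\sum_{n=1}^N\langle b_n,\bar x_n-x\rangle\le C\big(R\sqrt{BV(T)}+\alpha_0R^2\big).$$

**Lemma 5.5.** A warm-up of at most $T_0$ rounds, each with at most one mirror step and one constraint query, finds $\breve x$ with margin $s\ge\varsigma/2$.

#### 5.1.1 Proof of Theorems 4.1–4.3

By convexity, the regret against $x\in\mathcal X$ in a complete block $n\ge1$ is at most $B\langle b_n,\bar x_n-x\rangle$. The warm-up, block 0 and the last incomplete block contribute at most $F\Omega(T_0+2B)$. Lemmas 5.4 and 5.5 now give Theorem 4.1.

The point $\bar x_0$ is feasible. For $n\ge1$ and every $k$,
$$g_k(\bar x_n)\le(1-\vartheta_n)g^+(y_n)-\vartheta_ns=0 .$$
This proves Theorem 4.2.

For Theorem 4.3, query the tracker's center in the first round of block $n-1$. Run the stage and query $g(y_n)$ in the last round of that block. The $n$th stage is then run $nB$ rounds after the warm-up. Apply Lemma 5.2 to each tracker started so far and add the counts. Lemma 5.5 covers the warm-up. ∎

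## 6 Extension to the Probability Simplex and Smooth Cases

On the probability simplex, take the $\ell_1$ norm, the negative entropy and the uniform starting point. Then $R^2=\max\{1,\log d\}$ and $\Omega=2$. In the next theorem, $O(\cdot)$ hides a polynomial in $K,F,L_f,G,H,L_g$ and $1/\varsigma$.

**Theorem 6.1 (Probability Simplex).** Let $d\ge2$. With $B$ as in Theorem 4.3, Algorithm 1 has regret $O(\sqrt{V(T)\log d}+\log d)$ and is feasible after $O(\log d)$ rounds. If $T\ge2$ is known, the choice $B=\lceil CK^3\log(2KT)\rceil$ permits at most one mirror step in each round. Feasibility is unchanged, and the regret is $O(\log^{3/2}T\sqrt{V(T)\log d}+\log T\log d)$.

For comparison, Qiu et al. obtain regret $O(\log^2(Td)(\sqrt{V_*(T)}+1))$ and signed violation $O(\log(Td))$.

When $\omega$ is smooth, a strict limit on the work in each round costs no logarithm of $T$. This includes the Euclidean case, where $M=1$ below.

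**Theorem 6.2 (One Mirror Step in Every Round).** Suppose also that $\nabla\omega$ is $M$-Lipschitz on $\mathcal X_0$, with $M\ge1$. Run Algorithm 1 with the tracker of Appendix B and $B=\lceil CK^4\log(2K)\log(2M)\rceil$. Then Theorems 4.1 and 4.2 hold, and each round uses at most one mirror step, one loss gradient and one constraint query.

A single bundle may need many updates after a sudden change in the losses. The second tracker prepares for this by keeping bundles at geometrically spaced accuracies. It refreshes at most three of them per stage.

## 7 Conclusion

With smooth constraints and Slater's condition, gradient-variation regret from one simple mirror step per round is compatible with exact feasibility. Two questions remain open: the best dependence on $K$, and whether Theorem 6.2 extends to arbitrary $\omega$.

## A Proofs for Section 5

### A.1 Preliminary Lemmas

Let $\beta_0,\dots,\beta_K$ be the barycentric coordinates of $\Sigma$, so that $a_i-w=h_i\beta_i$.

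**Lemma A.1.**

- (a) We have $\sum_i\pi_ia_i\equiv w+\Delta$. Hence the aggregate, paired with the constant $w+\Delta$, is a cut.
- (b) Suppose each $a_i-w$ is increased by a constant $\rho_i\ge0$, and put $\bar\rho=\sum_i\pi_i\rho_i$. Then $\Sigma$ remains a simplex, its size is multiplied by $1+\bar\rho/\Delta$, and the depth becomes $\Delta+\bar\rho$.
- (c) If $\Delta\ge\epsilon$, $\rho\ge0$ and $\min_ia_i\ge w-\rho$ on $\mathcal T$, then $\operatorname{size}\mathcal T\le(1+\rho/\epsilon)\operatorname{size}\Sigma$.

*Proof.* Part (a) follows from $\sum_i\beta_i=1$. For (b), let $k=1+\sum_i\rho_i/h_i=1+\bar\rho/\Delta$. The functions $(\beta_i+\rho_i/h_i)/k$ are the barycentric coordinates of a copy of $\Sigma$ dilated by $k$. This copy is the new simplex, and its heights are $kh_i$. For (c), apply (b) with every $\rho_i=\rho$; the resulting simplex contains $\mathcal T$. ∎

The next lemma is a shallow-cut version of the Yamnitsky–Levin estimate.

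**Lemma A.2.** Step 2 of Update produces a bundle. A shrink multiplies the size of $\Sigma$ by at most $\exp(-1/(64K^3))$. An improvement returns a point $y'$ for which $(y',u-\epsilon)$ is a cut.

*Proof.* If $a\equiv w$, the last claim holds because $w\le u-\epsilon$. Otherwise $h>0$, since $\lambda^j$ is interior to $\Sigma$.

Put $s_i=(a(v_i)-w)/h$, so that $s_i\le1=s_m$. The equation $a(\lambda^j)=w$ reads $\sum_is_i=-\kappa s_j$. It gives $(1+\kappa)s_j=-\sum_{i\ne j}s_i\ge-K$, and therefore $|\sum_is_i|\le\frac12$. At least one $s_i$ is negative. The positive parts thus sum to at most $K$, and the negative parts to at most $K+\frac12$. Consequently
$$\sum_{i\ne m}s_i\le-\tfrac12,\qquad\sum_is_i^2\le K+(K+\tfrac12)^2\le4K^2 .$$

The new function $a_m-w$ is a positive multiple of
$$(1-\tau)\beta_m+\tau\sum_is_i\beta_i=1-\sum_{i\ne m}(1-\tau s_i)\beta_i .$$
The new set $\Sigma$ is therefore the simplex with vertices $v_m$ and $v_m+(v_i-v_m)/(1-\tau s_i)$ for $i\ne m$. Since $-\log(1-t)\le t+t^2$ for $t\le\frac12$, the logarithm of the volume ratio is
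$$-\sum_{i\ne m}\log(1-\tau s_i)\le-\frac\tau2+4K^2\tau^2=-\frac1{64K^2}.$$
Dividing by $K$ gives the bound on the size. If the new depth is below $\epsilon$, Lemma A.1(a) shows that the new aggregate forms a cut with a constant below $w+\epsilon=u-\epsilon$. ∎

### A.2 Proof of Lemma 5.1

At the end of stage $n$, we have $\lambda_n\in\mathcal S$ and $\phi_n(\lambda_n)\ge w_n$. By (1), $D(z,c_{n+1})\le\mathcal M_n(z,\lambda_n)-w_n$, and (3) gives (4). Substituting (4), we get
$$\begin{aligned}\mathcal L_{n+1}(z,\lambda)-\mathcal L_n(z,\lambda)&=\langle\delta_{n+1},z\rangle+\tfrac12D(z,c_{n+1})-\tfrac12D(z,c_n)\\&\le\tfrac12\big(\mathcal L_n(z,\lambda_n)-w_n\big)+\langle\delta_{n+1},z\rangle-\tfrac18\|z-c_n\|^2 .\end{aligned}$$
Finally, $\langle\delta_{n+1},z-c_n\rangle-\frac18\|z-c_n\|^2\le2\|\delta_{n+1}\|_*^2$, which proves (5). ∎

### A.3 Proof of Lemma 5.2

We argue by induction on the stages and use the potential $\Phi=R^2\operatorname{size}(\Sigma)/\epsilon$. Initially the cuts are valid by (2), and $\Phi=2K+3$.

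*Transports.* By (5), an old cut $(z,a)$ remains valid when $\frac12(a(\lambda_{n-1})-w)+\sigma_n$ is added to $a$. For the incumbent, this constant is $\epsilon+\sigma_n$. All transported cuts are therefore valid.

Let $\epsilon'\ge\epsilon/2$ be the new tolerance. The new level is $w+3\epsilon+\sigma_n-2\epsilon'$, so $a_i-w$ increases by
$$\rho_i=\tfrac12\big(a_i(\lambda_{n-1})-w\big)+2\epsilon' .$$
This is nonnegative because $\lambda_{n-1}\in\Sigma$. By Lemma A.1(a) and (b), the new depth is $\frac32\Delta+2\epsilon'\ge\epsilon'$, and $\Phi$ is multiplied by
$$\Big(\frac32+\frac{2\epsilon'}\Delta\Big)\frac\epsilon{\epsilon'}\le5 .$$
A switch to the default bundle preserves the invariants and decreases $\Phi$.

*Improvements.* The new incumbent is valid by Lemma A.2. The level falls by $5\epsilon/4$. The depth becomes at least $9\epsilon/4$, and the size grows by a factor of at most $9/4$. Hence $\Phi$ at most doubles.

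*Bounds on the state.* The quantity $J_n=u+8\epsilon$ is constant during step 2 of stage $n$. It satisfies $J_1=9R^2$ and
$$J_n=J_{n-1}-3\epsilon_{n-1}+\sigma_n+8R^2/n^2 .\tag{7}$$
By (2), $w_{n-1}\le\mathcal M_{n-1}(c_{n-1},\lambda_{n-1})\le R^2$. Also $\sigma_n\le\sqrt2R+2\le4R^2$. Since $J_{n-1}=w_{n-1}+10\epsilon_{n-1}$, we obtain $J_n\le7\epsilon_{n-1}+7R^2$ for $n\ge2$.

By (2) again, every cut is at least $-R^2$ on $\mathcal S$. In particular $u\ge-R^2$, so $8\epsilon\le J_n+R^2$ throughout stage $n$. Induction gives
$$\epsilon\le8R^2,\qquad-R^2\le J_n\le63R^2 .\tag{8}$$
Since $w\le J_n$, Lemma A.1(c) applies with $\mathcal T=\mathcal S$ and $\rho=64R^2$. It yields $\Phi\ge R^2/(\epsilon+64R^2)\ge1/72$.

*Counting.* Suppose that $I$ improvements and $Q$ shrinks have occurred by some moment of stage $n$. The bounds on $\epsilon$ and $\Phi$ give
$$(9/8)^I\,2^{-(n-1)}\le8,\qquad(2K+3)\,5^{n-1}\,2^I\,e^{-Q/(64K^3)}\ge1/72 .$$
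Thus $I\le Cn$ and $Q\le CK^3(n+\log2K)$. In particular, the stage terminates.

At the start of step 2, we have $\epsilon\ge R^2/n^2$ and $\Phi\le(2K+3)n^2$. The same count within stage $n$ gives at most $C\log(2n)$ improvements and $CK^3\log(2Kn)$ shrinks. Each evaluation of the loop condition takes at most one mirror step, and the lemma follows. ∎

### A.4 Proof of Lemma 5.3

Put $A_n=D(y_n,c_n)$, $A_n'=D(y_n,c_{n+1})$ and $Z=\sum_{n=1}^N(A_n+A'_n)$. The incumbent is a cut, so
$$\langle p_n,y_n\rangle+\mu g^+(y_n)+\tfrac12A_n\le w_n+2\epsilon_n .$$
Apply (4) at $x\in\mathcal X$, where $\langle\lambda_n,g(x)\rangle\le0$, and then at $y_n$:
$$w_n\le\langle p_n,x\rangle+D(x,c_n)-D(x,c_{n+1}),\qquad\tfrac12A'_n\le\epsilon_n+\tfrac14A_n .$$
Adding these three inequalities and summing over $n$ gives
$$\sum_{n=1}^N\big(\langle p_n,y_n-x\rangle+\mu g^+(y_n)\big)+\frac Z4\le R^2+3\sum_{n=1}^N\epsilon_n\le CR^2+\sum_{n=2}^N\sigma_n .$$
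The last step telescopes (7) and uses (8).

Now write $p_n=p_{n-1}+\delta_n$ for $n\ge2$. Both $\langle p_1,y_1-x\rangle$ and $\sum_{n=2}^N\langle\delta_n,x\rangle=\langle p_N-p_1,x\rangle$ are at most $CR^2$ in absolute value. Therefore
$$\sum_{n=2}^N\langle p_{n-1},y_n-x\rangle+\mu\sum_{n=1}^Ng^+(y_n)+\frac Z4\le CR^2+\sum_{n=2}^N\big(\langle\delta_n,c_{n-1}-y_n\rangle+2\|\delta_n\|_*^2\big).$$
The triangle inequality along $y_n,c_n,y_{n-1},c_{n-1}$ gives
$$\|y_n-y_{n-1}\|^2\le4(A_n+A'_{n-1}),\qquad\|y_n-c_{n-1}\|^2\le6(A_n+A'_{n-1}+A_{n-1}).\tag{9}$$
By Young's inequality, $\sum_n\langle\delta_n,c_{n-1}-y_n\rangle\le24\sum_n\|\delta_n\|_*^2+Z/8$. The remaining $Z/8$ on the left is at least $\frac1{32}\sum_n\|y_n-y_{n-1}\|^2$. This proves (6). ∎

### A.5 Proof of Lemma 5.4

In this proof $n$ indexes blocks, and $y_0=\breve x$. Put $q_n=b_n-b_{n-1}$ and $e_n=q_n+2q_{n-1}+3q_{n-2}$. Then
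$$b_n-\ell_{n-1}=e_n-e_{n-1},\qquad\ell_n-\ell_{n-1}=4q_{n-2}-3q_{n-3},\qquad\|e_n\|_*\le12F .$$

*One tracker.* Let $[n_1,n_2]$ be a maximal interval in $[1,N]$ on which $\alpha_n$ has a constant value $\alpha$. Then $W_{n_2}\le W_{n_2-2}+8F^2\le2\alpha^2R^2$. The sums of $\|e_n\|_*^2$ and of $\|\ell_n-\ell_{n-1}\|_*^2$ over $n\le n_2$ are thus at most $C\alpha^2R^2$. Multiplying (6) by $\alpha$ gives
$$\sum_{n=n_1+1}^{n_2}\Big(\langle\ell_{n-1},y_n-x\rangle+\frac\alpha{32}\|y_n-y_{n-1}\|^2\Big)+\Lambda\sum_{n=n_1}^{n_2}g^+(y_n)\le C\alpha R^2 .$$
Summation by parts and Young's inequality give
$$\begin{aligned}\sum_{n=n_1+1}^{n_2}\langle e_n-e_{n-1},y_n-x\rangle&\le24F\Omega-\sum_{n=n_1+1}^{n_2}\langle e_{n-1},y_n-y_{n-1}\rangle\\&\le C\alpha R^2+\frac\alpha{64}\sum_{n=n_1+1}^{n_2}\|y_n-y_{n-1}\|^2 .\end{aligned}$$
Add the two displays. The missing terms $\langle b_{n_1},y_{n_1}-x\rangle$ and $\alpha\|y_{n_1}-y_{n_1-1}\|^2$ are also at most $C\alpha R^2$.

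*All trackers.* The distinct values of $\alpha$ sum to at most $2\alpha_N$, and each is at least $L_f$. Also $\alpha_NR\le\alpha_0R+2\sqrt{W_N}$. Hence
$$\sum_{n=1}^N\Big(\langle b_n,y_n-x\rangle+\frac{L_f}{64}\|y_n-y_{n-1}\|^2+\Lambda g^+(y_n)\Big)\le C\big(\alpha_0R^2+R\sqrt{W_N}\big).$$

*The played points.* We have $\|\bar x_n-y_n\|\le\Omega\vartheta_n$ and $\Lambda g^+(y_n)\ge(F\Omega+L_f\Omega^2)\vartheta_n$. Since $\vartheta_n\le1$,
$$P:=\sum_{n=1}^N\|\bar x_n-\bar x_{n-1}\|^2\le3\sum_{n=1}^N\|y_n-y_{n-1}\|^2+6\Omega^2\sum_{n=1}^N\vartheta_n .$$
It follows that
$$\sum_{n=1}^N\langle b_n,\bar x_n-x\rangle+\frac{L_fP}{192}\le C\big(\alpha_0R^2+R\sqrt{W_N}\big).\tag{10}$$

*The variation.* Let $\zeta_t$ be the term with index $t$ in $V(T)$. For $n\ge2$,
$$q_n=\frac1B\sum_{t\in\text{block }n}\Big(\big[\nabla f^t(\bar x_n)-\nabla f^{t-B}(\bar x_n)\big]+\big[\nabla f^{t-B}(\bar x_n)-\nabla f^{t-B}(\bar x_{n-1})\big]\Big).$$
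The point $\bar x_n$ lies in $\mathcal X$ by the choice of $\vartheta_n$. Jensen's inequality and Cauchy–Schwarz therefore give
$$\|q_n\|_*^2\le2\sum_{t\in\text{block }n}\ \sum_{i=t-B+1}^t\zeta_i+2L_f^2\|\bar x_n-\bar x_{n-1}\|^2 .$$
Each $\zeta_i$ occurs at most $B$ times in total, so $W_N\le F^2+2BV(T)+2L_f^2P$. Insert this into (10). By Young's inequality, the resulting term $CRL_f\sqrt P$ is at most $L_fP/192$ plus an absolute constant times $L_fR^2$. Since $F,L_f\le\alpha_0$, the lemma follows. ∎

### A.6 Proof of Lemma 5.5

We use the following theorem of Nemirovski (2004). Consider a convex-concave saddle problem with an $L$-Lipschitz gradient operator and a 1-strongly convex distance generating function. Suppose the divergence from the starting point is at most $\Theta$. Then mirror-prox with step $1/(2L)$ produces, after $j$ iterations, an averaged pair with duality gap at most $2L\Theta/j$.

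Apply this to $\min_{x\in\mathcal X_0}\max_\pi\langle\pi,g(x)\rangle$, where $\pi$ ranges over probability vectors in $\mathbb R^K$. Use the norm $(\|x\|^2+\|\pi\|_1^2)^{1/2}$ and the sum of $\omega$ and the negative entropy. Start from $x_\circ$ and the uniform vector. On the linear span of $\mathcal X_0$, each $\nabla g_k$ has dual norm at most $H$. We may therefore take $L=L_g+H$ and $\Theta=R^2+\log K$.

With $E=2L\Theta$, the averaged point $\hat x_j$ satisfies $\max_kg_k(\hat x_j)\le-\varsigma+E/j$. Stop at the first $j$ with $\max_kg_k(\hat x_j)\le-E/j$, and return $\breve x=\hat x_j$. Then $j\le\lceil2E/\varsigma\rceil$ and
$$s\ge\max\{E/j,\ \varsigma-E/j\}\ge\varsigma/2 .$$
An iteration and its stopping test use two mirror steps on $\mathcal X_0$ and three constraint queries. The updates of $\pi$ are explicit. We spread each iteration over three rounds. ∎

## B Proofs for Section 6

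### B.1 Lemmas for Section 6

For $\theta\in\mathbb R^d$, we now take cuts with respect to
$$\mathcal L_\theta(x,\lambda)=\omega(x)-\langle\theta,x\rangle+\langle\lambda,g(x)\rangle .$$
To *test* a probe $\lambda\in\mathcal S$, linearize $g$ at the incumbent $y$ and take one mirror step. Let $z$ be the minimizer and $\phi$ the minimum of the linearized function. The probe *passes* if $\phi\ge u-4\epsilon$. In that case, (1) and convexity give
$$\mathcal L_\theta(x,\lambda)\ge u-4\epsilon+D(x,z)\quad(x\in\mathcal X_0),\qquad\text{and hence}\quad D(y,z)\le4\epsilon .\tag{11}$$
If the probe fails, (1) at $y$ gives $\frac12\|y-z\|^2\le u-\phi$. Since $\mu L_g\le\frac12$,
$$\mathcal L_\theta(z,\lambda)\le\phi+\tfrac14\|y-z\|^2\le\tfrac12(\phi+u)<w .$$
Thus $(z,\mathcal L_\theta(z,\cdot))$ is a valid argument for Update. A probe outside $\mathcal S$ fails by definition and supplies a boundary cut. Each test costs at most one mirror step and two constraint queries.

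To *settle* a state, test all $K+1$ probes, call Update on one that fails, and repeat until all pass. After an improvement, set $(y,u)\leftarrow(y',u-\epsilon)$ and keep $\epsilon$ fixed. By Lemma A.1(b), this increases the depth and at most doubles the size. A settled state with $\epsilon=r^2$ is called a *$(\theta,r)$-frame*.

**Lemma B.1.** Suppose we have a $(\theta,r)$-frame. Let $\|\theta'-\theta\|_*\le4r$ and $r'\in\{r/2,r\}$. Then a $(\theta',r')$-frame can be built with $CK^4\log(2K)$ tests.

*Proof.* Put $\xi=\theta'-\theta$ and $u'=u-\langle\xi,y\rangle$. Take the incumbent $(y,u')$, the tolerance $r'^2$, and the cuts
$$(z_i',a_i')=\Big(\frac{z_i+y}2,\ u'+\frac{a_i-u}2+8r^2\Big).$$
These are valid for $\mathcal L_{\theta'}$. Indeed, strong convexity gives $\mathcal L_\theta(z_i',\cdot)\le\frac12(a_i+u)-\frac18\|z_i-y\|^2$ on $\mathcal S$, and $\frac12\|\xi\|_*\|z_i-y\|-\frac18\|z_i-y\|^2\le8r^2$.

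At the new level $w'=u'-2r'^2$,
$$a_i'-w'=\tfrac12\big(a_i-w+14r^2+4r'^2\big).$$
By Lemma A.1(b), the new depth is at least $r'^2$, and the new size is at most $19S$, where $S$ is the old size.

Let $\mathcal T\subset\mathcal S$ be the convex hull of the old probes. Its size is $S/(2K^2+2K+1)$. For an old probe $\lambda$ with minimizer $z$, (11) gives, for all $x\in\mathcal X_0$,
$$\mathcal L_{\theta'}(x,\lambda)\ge u'-4r^2+\tfrac12\|x-z\|^2-4r\big(\|x-z\|+\sqrt8\,r\big)\ge u'-24r^2 .$$
Since $\mathcal L_{\theta'}$ is affine in $\lambda$, every cut for it is at least $u'-96r'^2$ on $\mathcal T$.

Now settle the state. The incumbent is a cut, so at most 96 improvements occur. The level never exceeds $u'$, so Lemma A.1(c) keeps the size at least $\operatorname{size}(\mathcal T)/97$. By Lemma A.2, the number of shrinks is at most
$$64K^3\log\big(19\cdot2^{96}\cdot97\,(2K^2+2K+1)\big)\le CK^3\log(2K).$$
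Each pass through the loop uses at most $K+1$ tests. ∎

**The second tracker.** Put $c_1=0$, $p_0=0$ and $\delta_1=p_1$. Define
$$\theta_n=\nabla\omega(c_n)-p_{n-1},\qquad\chi_n=\|\theta_n-\theta_{n-1}\|_*,\qquad r_j=4MR\,2^{-j}.$$
For $n\ge2$, we have $\chi_n\le M\|c_n-c_{n-1}\|+\|\delta_{n-1}\|_*\le r_0$.

The tracker keeps a stack of frames $0,1,\dots$, where frame $j$ has scale $r_j$. If frame $j$ was last built in stage $m$, it is a $(\theta_m,r_j)$-frame. Its *age* in stage $n$ is $\sum_{i=m+1}^n\chi_i/r_j$.

Stage 1 builds frame 0 by settling the default bundle, with incumbent $(0,\omega(0)+R^2)$ and $\epsilon=r_0^2$. All cuts are at least $\omega(0)-R^2$ on $\mathcal S$. The count in Lemma B.1, with $\mathcal T=\mathcal S$, again gives $CK^4\log(2K)$ tests.

Stage $n\ge2$ performs three steps.

1. Delete the frames with $r_j<\max\{\chi_n,r_0/n\}$. Frame 0 always survives. Let $j_n$ be the largest remaining index.
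2. Among the frames of age at least 1, rebuild at $\theta_n$ the three with the largest indices, or all of them if there are fewer.
3. Build frame $j_n+1$ at $\theta_n$ from frame $j_n$.

Every stage ends by copying the last frame and halving the scale of the copy $\lceil\log_2(16M)\rceil$ times, using Lemma B.1. The output $y_n$ is the incumbent of the resulting frame. The next center $c_{n+1}$ is the minimizer from the test of its probe $\lambda^0$. The stack holds at most $2+\log_2n$ frames.

**Lemma B.2.** Every frame that survives step 1 has age less than 4. Hence Lemma B.1 applies in steps 2 and 3.

*Proof.* In stage $n$, the age of a surviving frame $i$ grows by $\chi_n/r_i\le2^{i-j_n}$. Each increment is at most 1, and the increments sum to at most 2.

Fix $j$. Suppose frame $j$ has age at least 1 at the ends of stages $n_1,\dots,n_2$, and age below 1 at the end of stage $n_1-1$. Let $Y_n$ be the sum of $\min\{\text{age},1\}$ over the frames $i>j$ at the end of stage $n$. Frame $j_n+1$ is new, so $Y_n\le j_n-j$ for $n_1\le n\le n_2$.

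In each of these stages, frame $j$ was passed over. Three frames with larger indices and age at least 1 were therefore rebuilt, and $Y_n\le Y_{n-1}+2-3$. Since $Y_{n_2}\ge0$, we get
$$j_n-j\ge Y_n\ge n_2-n\qquad(n_1\le n\le n_2).$$
Over these stages, the age of frame $j$ thus grows by at most $\sum_{n\le n_2}2^{n-n_2}\le2$. All ages are below 3 at the end of every stage, and below 4 after the next step 1. ∎

**Lemma B.3.** The second tracker satisfies (6).

*Proof.* Let $\varrho_n$ be the scale of the last frame on the stack after stage $n$. Then $\varrho_1=r_0$. If step 1 deletes nothing, $\varrho_n=\varrho_{n-1}/2$. Otherwise $\varrho_n<\max\{\chi_n,r_0/n\}$. In both cases $\varrho_n^2\le\varrho_{n-1}^2/4+\chi_n^2+r_0^2/n^2$, so
$$\sum_{n=1}^N\varrho_n^2\le\frac43\Big(2r_0^2+\sum_{n=2}^N\chi_n^2\Big).$$
Define $A_n,A_n',Z$ as in Appendix A.4. Since $\|c_n-c_{n-1}\|^2\le4(A_{n-1}+A'_{n-1})$,
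$$\sum_{n=2}^N\chi_n^2\le8M^2Z+2\sum_{n=1}^N\|\delta_n\|_*^2 .$$
The output frame has tolerance $\epsilon_n\le\varrho_n^2/(256M^2)$. Therefore
$$8\sum_{n=1}^N\epsilon_n\le\frac43R^2+\frac Z3+\sum_{n=1}^N\|\delta_n\|_*^2 .\tag{12}$$

Up to a constant, $\mathcal L_{\theta_n}(x,\lambda)$ equals $\langle p_{n-1},x\rangle+\langle\lambda,g(x)\rangle+D(x,c_n)$. The incumbent property and both parts of (11) give, for $x\in\mathcal X$,
$$\langle p_{n-1},y_n-x\rangle+\mu g^+(y_n)+A_n+A_n'\le D(x,c_n)-D(x,c_{n+1})+8\epsilon_n .$$
Sum over $n$ and apply (12). This leaves $2Z/3$ on the left, which is at least $\frac16\sum_{n=2}^N\|y_n-y_{n-1}\|^2$ by (9). Since $p_0=0$ and $\|\delta_1\|_*\le\frac12$, inequality (6) follows. ∎

### B.2 Proof of Theorem 6.1

The first claim is Theorems 4.1 and 4.2 with $R^2=\max\{1,\log d\}$ and $\Omega=2$. For the second, Lemma 5.2 bounds the number of mirror steps in each stage by $CK^3\log(2KT)$. The inputs needed for $\bar x_n$ are known when block $n-1$ begins, so these steps can be spread over that block, one per round. Substituting this value of $B$ into Theorem 4.1 gives the stated regret. ∎

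### B.3 Proof of Theorem 6.2

The proofs of Theorems 4.1 and 4.2 use only $y_n\in\mathcal X_0$ and inequality (6), which Lemma B.3 provides. By Lemmas B.1 and B.2, every stage takes at most $CK^4\log(2K)\log(2M)$ tests. Each test uses at most one mirror step and two constraint queries, and forming $\bar x_n$ takes one more query. The inputs are known when block $n-1$ begins. If the constant in $B$ is large enough, this work fits into that block with at most one mirror step and one constraint query per round. The warm-up obeys the same limits by Lemma 5.5. ∎
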